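# When is an RNN a kernel method? The exact condition on the activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Lipschitz activations $\sigma$ for which continuous-time recurrent neural networks (RNN) with bounded weights and arbitrary width lie in a ball of a reproducing kernel Hilbert space with bounded kernel. This holds in every input dimension if and only if $\sigma$ is smooth and $|\sigma^{(k)}|\le\exp(o(k\log^2k))$ on compact intervals. Neither analyticity nor small weights are needed, but smoothness alone is not enough. When the condition fails and the input dimension is large enough, no kernel method and no correlational query algorithm learns these networks at a polynomial rate, although empirical risk minimization does.

## 1 Introduction

A class of networks that fits in a ball of a reproducing kernel Hilbert space (RKHS) can be learned by a linear method on features chosen in advance. Fermanian et al. (2021) found such an embedding for residual RNN in the continuous-time limit, by expanding the output on the signature of the input. For inputs in $\mathbb R^d$ of length at most $L<1$, their result covers nonlinear networks whose activation $\sigma$ and weight matrix $W$ satisfy
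$$\|\sigma^{(k)}\|_\infty\le a^{k+1}k!\qquad\text{and}\qquad\|W\|_F<\frac{1-L}{8a^2d}.\tag{1}$$

These hypotheses make one particular series converge. They leave open the underlying question: which RNN are kernel methods, if any bounded kernel may be used?

**Contributions.** We show that the answer is governed by the number
$$\tau(\sigma)=\sup_{R>0}\ \limsup_{k\to\infty}\ \frac{\log^+\max_{|y|\le R}|\sigma^{(k)}(y)|}{k\log^2k},$$
with $\tau(\sigma)=\infty$ if $\sigma$ is not $C^\infty$.

- If $\tau(\sigma)\log(d+1)<1/20$, the embedding exists for every bound on the weights and on the input length, with a norm independent of the width (Theorem 1).
- If $\tau(\sigma)\log(d+1)>40$, it does not exist, however small $W$ is. Moreover, kernel methods and correlational query algorithms have no polynomial learning rate (Theorem 2).

Thus the critical value of $\tau$ has order $1/\log(d+1)$, and RNN are kernel methods in all dimensions exactly when $\tau(\sigma)=0$ (Theorem 3).

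**Related works.** Kernels containing feedforward or convolutional networks were built by Zhang et al. (2016) and Bietti and Mairal (2019), for activations given by power series. For dynamical models, the closest work is that of Fermanian et al. (2021). Hanson and Raginsky (2024) use the same expansion and identify its limited convergence as a barrier. Recent theory for signature regression gives rates when the target is assumed to lie in the RKHS (Bayer and Kellermann, 2026), or for structured functionals of diffusions (Horvath et al., 2026).

On finite-dimensional domains, Schölpple and Steinwart (2023) study which smoothness spaces embed in an RKHS with bounded kernel, and Wu and Long (2021) compare two-layer networks with linear methods. For RNN, we know of no earlier necessary condition, nor of an embedding for non-analytic activations.

Our proofs borrow several classical ideas. The algebra of Section 2 is a version of the tensor algebra of Varopoulos (1967). Controlling a non-analytic function of $A$ through the growth of $\|e^{i\lambda A}\|$ is standard in harmonic analysis (Kahane, 1970), and we combine this with high-order Euler schemes (Friz and Victoir, 2008). The lower bound uses recursive uncomputation (Bennett, 1989), together with the usual orthogonality arguments against linear methods (Barron, 1993; Kamath et al., 2020) and statistical queries (Blum et al., 1994; Szörényi, 2009).

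**Mathematical context.** Fix $d\ge1$ and $L>0$. The input space $\mathscr X$ consists of the continuous paths $X:[0,1]\to\mathbb R^d$ with $X_0=0$ and total variation $\|X\|_{TV;[0,1]}\le L$. It carries the uniform topology. A set of functions on $\mathscr X$ is a *kernel class* if it is a bounded subset of an RKHS with bounded kernel. This is the property behind the generalization bounds of Fermanian et al. (2021).

**Recurrent neural networks.** The activation $\sigma:\mathbb R\to\mathbb R$ is always Lipschitz and acts coordinatewise. A network $\theta=(U,V,b,\psi)$ of width $q$ computes
$$dH_t=\sigma(UH_t+VX_t+b)\,dt,\qquad H_0=0\in\mathbb R^q,\qquad g_\theta(X)=\psi^\top H_1.\tag{2}$$
Write $W=(U\ \,V)$. Let $\Theta(M)$ be the set of networks, of all widths, such that
$$\max_i\sum_j|W_{ij}|\le M,\qquad\|b\|_\infty\le M,\qquad\|\psi\|_1\le1,$$
and let $\mathscr G(M)=\{g_\theta:\theta\in\Theta(M)\}$. These norms keep the outputs bounded across widths, even when $\sigma(0)\ne0$. After rescaling $\psi$, every compact parameter set lies in some $\Theta(M)$. We write $\mathscr G(M,\kappa)$ for the subclass where also $\sum_{i,j}|W_{ij}|\le\kappa$, so that $\|W\|_F\le\kappa$.

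Constants denoted by $C$, or hidden in $O(\cdot)$, may depend on $\sigma,d,L,M,\kappa$, but never on the width.

**Overview.** Section 2 establishes the embedding. Section 3 treats learning rates and the converse. Section 4 gives examples, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Embedding RNN in an RKHS

**Roadmap.** We measure all networks at once in a Banach algebra whose norm controls the best RKHS radius. A bound on the exponentials of the preactivation implies that it varies little between inputs with close local signatures (Propositions 1 and 2). This in turn improves the bound on the exponentials, so the bound holds at all times (Proposition 3). Theorem 1 follows.

Throughout this section, $D=d+1$ and $\tau(\sigma)\log D<1/20$.

### 2.1 From the RNN to a controlled equation

By Grönwall's inequality, the coordinates of $UH_t+VX_t+b$ stay in a fixed interval for $\theta\in\Theta(M)$ and $X\in\mathscr X$. Multiplying $\sigma$ by a cutoff equal to $1$ on this interval changes no output. By Leibniz's rule and Appendix A.1, we may therefore assume that $\sigma$ has compact support and
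$$\|\sigma^{(k)}\|_\infty\le C\exp\Big(\frac{k\log^2k}{18\log D}\Big),\qquad k\ge1.\tag{3}$$

The map $\varsigma(t)=(t+\|X\|_{TV;[0,t]})/(1+\|X\|_{TV;[0,1]})$ is a homeomorphism of $[0,1]$. Define
$$Z_{\varsigma(t)}=\frac{(t,X_t)}{1+L},\qquad A_{\varsigma(t)}=UH_t+VX_t+b.$$
The coordinates $Z^0,\dots,Z^d$ are $1$-Lipschitz, and
$$dA_t=\sum_{j=0}^dF^j(A_t)\,dZ^j_t,\qquad A_0=b,\qquad H_1=(1+L)\int_0^1\sigma(A_t)\,dZ^0_t.\tag{4}$$
Here $F^0(a)=(1+L)U\sigma(a)$, and for $j\ge1$ the field $F^j$ is the $j$th column of $(1+L)V$.

For a word $w=j_1\cdots j_k$ over $\{0,\dots,d\}$, the signature coefficient
$$S^w_{s,t}=\int_{s<u_1<\dots<u_k<t}dZ^{j_1}_{u_1}\cdots dZ^{j_k}_{u_k}$$
satisfies $|S^w_{s,t}|\le(t-s)^k$ and is $1$-Lipschitz in each of $s$ and $t$. Let $F^{jw}$ be the derivative of $F^w$ in the direction $F^j$. Iterating the chain rule gives, for $r\ge1$,
$$A_t=A_s+\sum_{1\le|w|\le r}F^w(A_s)S^w_{s,t}+\sum_{j=0}^d\sum_{|w|=r}\int_s^tF^{jw}(A_u)S^w_{u,t}\,dZ^j_u.\tag{5}$$
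We only use this finite expansion. The infinite series may diverge.

### 2.2 The algebra of arrays

Let $\mathcal C\subset\mathscr X$ be finite and nonempty. An *array* $\Phi$ assigns to each $(\theta,X)\in\Theta(M)\times\mathcal C$ a vector in $\mathbb C^q$, where $q$ is the width of $\theta$, with uniformly bounded entries. For example, $A_t$ is an array. A scalar function of $X$ is viewed as an array with equal coordinates.

**Definition 1.** The norm $\|\Phi\|_{\mathcal C}$ is the infimum of $\sum_l\max_{\mathcal C}|\phi_l|$ over all finite representations
$$\Phi(\theta,X)=\sum_la_l(\theta)\phi_l(X),\qquad\|a_l(\theta)\|_\infty\le1,\quad\phi_l:\mathcal C\to\mathbb R.$$

The following properties are obtained by adding, multiplying, restricting or extending by zero such representations.

- $\sup|\Phi|\le\|\Phi\|_{\mathcal C}\le|\mathcal C|\sup|\Phi|$. The first inequality is an equality if $\Phi$ depends only on $\theta$, or is a scalar function of $X$.
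- For the coordinatewise product, $\|\Phi\Psi\|_{\mathcal C}\le\|\Phi\|_{\mathcal C}\|\Psi\|_{\mathcal C}$. Also $\|U\Phi\|_{\mathcal C}\le M\|\Phi\|_{\mathcal C}$.
- Restriction to a subset does not increase the norm, and $\|\Phi\|_{\mathcal C}\le\sum_j\|\Phi\|_{\mathcal C_j}$ for every partition $(\mathcal C_j)$ of $\mathcal C$.

In particular, arrays form a commutative unital Banach algebra. For $Y\in\mathcal C$, we write $\Phi^Y$ for the array $(\theta,X)\mapsto\Phi(\theta,Y)$. It satisfies $\|\Phi^Y\|_{\mathcal C}\le\|\Phi\|_{\mathcal C}$. Our goal is to bound $\|H_1\|_{\mathcal C}$ independently of $\mathcal C$.

### 2.3 From local signatures to the kernel

**Definition 2.** Let $r\ge1$, $t\in[0,1]$ and $t_l=ltD^{-r}$. A set of inputs is an *$(r,t)$-cell* if each coefficient $S^w_{t_l,t_{l+1}}$, with $0\le l<D^r$ and $1\le|w|\le r$, varies on it by at most $D^{-r^2}$.

There are at most $2D^{2r}$ such coefficients, all in $[-1,1]$. Hence $\mathscr X$ can be partitioned into at most $N_r=(2D^{r^2})^{2D^{2r}}$ such cells. For $\lambda\in\mathbb R$, set
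$$r(\lambda)=\min\{r\ge1:D^{r^2/2}\ge|\lambda|\},\qquad\Omega(\lambda)=3N_{r(\lambda)}.$$
The function $\Omega$ is nondecreasing in $|\lambda|$, and $\Omega(\lambda)\ge\max(3,|\lambda|)$. Write $\sigma(y)=\int\widehat\sigma(\lambda)e^{i\lambda y}d\lambda$. The hypothesis on $\tau(\sigma)$ enters through the next proposition.

**Proposition 1.** *For all integers $p\ge0$,*
$$I_p:=2\int|\lambda|^p|\widehat\sigma(\lambda)|\,\Omega(\lambda)\,d\lambda\le\exp\big(C(p+1)\log^2(p+2)\big).$$

**Proposition 2.** *There is $r_0=r_0(\sigma,d,L,M)$ with the following property. Let $\mathcal C$ be a finite $(r,t)$-cell with $r\ge r_0$. If $\|e^{i\lambda A_u}\|_{\mathcal C}\le2\Omega(\lambda)$ for all $u\le t$ and $\lambda\in\mathbb R$, then*
$$\|A_t-A_t^Y\|_{\mathcal C}\le D^{-r^2/2}\qquad\text{for all }Y\in\mathcal C.$$

**Proposition 3.** *There is $N=N(\sigma,d,L,M)$ such that $\|e^{i\lambda A_t}\|_{\mathcal C}\le N\Omega(\lambda)$ for every finite $\mathcal C\subset\mathscr X$, every $t\in[0,1]$ and every $\lambda\in\mathbb R$.*

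**Putting the estimates together.** Fourier inversion now bounds $\sigma(A_t)$, and (4) bounds $H_1$. A compactness argument turns these bounds into a kernel on all of $\mathscr X$.

**Theorem 1.** *Assume that $\tau(\sigma)\log(d+1)<1/20$. For every $L>0$, there is a kernel $K$ on $\mathscr X$ with $K(X,X)\le1$ whose RKHS $\mathscr H$ satisfies*
$$\sup_{g\in\mathscr G(M)}\|g\|_{\mathscr H}<\infty\qquad\text{for every }M>0.$$

## 3 Learning rates and lower bounds

### 3.1 Upper bounds

**Learning procedures.** Let $\mathscr G\subset\mathscr G(M)$, and let $X^{(1)},\dots,X^{(n)}$ be i.i.d. with law $\mu$. A kernel method returns an element of the span of the $K(X^{(i)},\cdot)$. Its worst-case error is therefore at least
$$\mathscr E_n(\mathscr G,\mu)=\inf_K\,\sup_{g\in\mathscr G}\ \mathbb E\,\operatorname{dist}_{L^2(\mu)}\big(g,\operatorname{span}_{i\le n}K(X^{(i)},\cdot)\big)^2.$$
The infimum is over measurable kernels with sections in $L^2(\mu)$. They may be unbounded and may depend on $n$ and $\mu$.

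A *correlational query algorithm* is a deterministic procedure that knows $\mu$ and adaptively chooses $n$ functions $\varphi_i$ with $\|\varphi_i\|_{L^2(\mu)}\le1$. For each, it receives $\int\varphi_ig\,d\mu$ up to an adversarial error of at most $1/n$. It then outputs any predictor. This is a common model for square-loss gradient methods with inexact gradients. Let $\mathscr Q_n(\mathscr G)$ be the supremum over $\mu$ of the best worst-case squared $L^2(\mu)$ error of such an algorithm.

The next proposition collects standard facts in our setting.

**Proposition 4.**

*(a) If $\mathscr G\subset\mathscr G(M)$ is a kernel class, then $\sup_\mu\mathscr E_n(\mathscr G,\mu)$ and $\mathscr Q_n(\mathscr G)$ are $O(1/n)$.*

*(b) For every Lipschitz $\sigma$, the Rademacher complexity of $\mathscr G(M)$ on any $n$ inputs is at most $C/\sqrt n$.*

By (b), empirical risk minimization over $\mathscr G(M)$ with a Lipschitz loss always has excess risk $O(n^{-1/2})$ (Bartlett and Mendelson, 2002). The lower bounds below are thus limitations of kernels and queries, and not of the data.

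### 3.2 Parities in networks with small weights

Let $m=\max(2,d-1)$, so that $\log m\ge\frac12\log(d+1)$. For $r\ge1$, put
$$\mathscr L_r=\{1,\dots,m\}^r,\qquad P=4(2m)^r.$$
For $E\subset\mathscr L_r$ and $\xi\in\{0,1\}^{\mathscr L_r}$, let $\operatorname{par}_E(\xi)=(-1)^{\sum_{u\in E}\xi_u}$. Finally, let $\Delta_hf(y)=f(y+h)-f(y)$.

An input of bounded length can write $m^r$ bits into a network, at amplitude $m^{-O(r^2)}$. Applying $\sigma$ to signed sums of these bits produces parities, whose amplitudes are finite differences of $\sigma$.

**Proposition 5.** *For each $r\ge1$, there are inputs $X^\xi\in\mathscr X$, indexed by $\xi\in\{0,1\}^{\mathscr L_r}$ and independent of $\sigma$, with the following property. Let $M\ge2$ and $\kappa>0$, and assume that $\sigma$ is not a polynomial on $(-M,M)$. For all sufficiently large $r$, whenever*
$$1\le k\le m^r,\qquad0<h\le m^{-19r^2},\qquad|y|\le M-1,\tag{6}$$
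*and $E\subset\mathscr L_r$ has $k$ elements, some $g_E$ in the convex hull of $\mathscr G(M,\kappa)$ satisfies*
$$\max_\xi\big|g_E(X^\xi)-\Lambda\operatorname{par}_E(\xi)\big|\le Ce^{-m^r},\qquad\text{where }\ \Lambda=\frac{|\Delta_h^{k+1}\sigma(y)|}{2^{k+1}P}.$$

Let $\mu_r$ be the law of $X^\xi$ for uniform $\xi$, and let $\mu_*=\sum_{r\ge1}2^{-r}\mu_r$. This distribution depends only on $d$ and $L$. Set
$$\mathscr R_n=\min\big\{\mathscr E_n(\mathscr G(M,\kappa),\mu_*),\ \mathscr Q_n(\mathscr G(M))\big\}.$$

**Proposition 6.** *In the setting of Proposition 5, for all sufficiently large $r$, if (6) holds and $4n^3\le\binom{m^r}{k}$, then*
$$\frac{|\Delta_h^{k+1}\sigma(y)|}{2^{k+1}P}\le\sqrt{2^{r+1}\mathscr R_n}+Ce^{-m^r}.$$

A polynomial learning rate therefore forces the high-order differences of $\sigma$ to be very small, which bounds its derivatives.

**Theorem 2.** *Assume that $\tau(\sigma)\log(d+1)>40$. There is $M$ such that, for all $L,\kappa,a>0$,*
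$$\limsup_{n\to\infty}\,n^a\mathscr R_n=\infty.$$
*In particular, $\mathscr G(M,\kappa)$ is not a kernel class.*

### 3.3 The characterization

**Theorem 3.** *For a Lipschitz activation $\sigma$, the following are equivalent.*

1. *$\sigma$ is $C^\infty$, and $\log^+\max_{[-R,R]}|\sigma^{(k)}|=o(k\log^2k)$ for every $R>0$.*
2. *For all $d,L,M$, the class $\mathscr G(M)$ is a kernel class.*
3. *For all $d,L,M,\mu$, there is $a>0$ such that $\mathscr E_n(\mathscr G(M),\mu)=O(n^{-a})$.*
4. *For all $d,L,M$, there is $a>0$ such that $\mathscr Q_n(\mathscr G(M))=O(n^{-a})$.*

*When these statements hold, one can take $a=1$.*

Indeed, statement 1 says that $\tau(\sigma)=0$, and it implies the others by Theorem 1 and Proposition 4. If $\tau(\sigma)>0$, then Theorem 2 applies for large $d$, and statements 2, 3 and 4 all fail.

## 4 Illustrations

**Analytic and Gevrey activations.** If $|\sigma^{(k)}|\le C^{k+1}(k!)^s$ locally, for some $s$, then $\tau(\sigma)=0$. This covers the logistic function, tanh, softplus and GELU. It also covers non-analytic functions such as $e^{-1/y}\mathbf 1_{y>0}$.

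**A transition in the input dimension.** For $t>0$, let
$$\sigma_t(y)=\sum_{j\ge1}\exp\big(-e^{\sqrt{j/t}}\big)\cos(e^jy).$$
Then $\|\sigma_t^{(k)}\|_\infty\le\sum_j\exp(jk-e^{\sqrt{j/t}})$, with equality attained at $y=0$ for even $k$. The term $j=\lfloor t\log^2k\rfloor$ is at least $e^{jk-k}$. For fixed $\delta>0$ and large $k$, each term with $j>(t+\delta)\log^2k$ is at most $e^{-j}$. Hence $\tau(\sigma_t)=t$. For small $t$, this bounded smooth activation gives kernel classes in low dimension, but not in high dimension.

**ReLU.** Activations that are not smooth fall under Theorem 2 already for $d=1$. For ReLU, with $M=2$ and any $d,L,\kappa$, we get more precisely
$$\mathscr R_n\ge\exp\big(-C(\log\log n)^2\big)\qquad\text{for all large }n.$$
To see this, note that $\Delta_h^2\sigma(jh)=h\mathbf 1_{j=-1}$ for integers $j$. With $l=\lfloor(k-1)/2\rfloor$, it follows that
$$|\Delta_h^{k+1}\sigma(-(l+1)h)|=h\tbinom{k-1}{l}\ge h2^{k-1}/k.$$
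Apply Proposition 6 with $k=\lceil\log_2(4n^3)\rceil$, the least $r$ such that $m^r\ge2k$, and $h=m^{-19r^2}$. This gives $\mathscr R_n\ge e^{-O(r^2)}$, where $r=O(\log\log n)$.

## 5 Discussion and conclusion

**Discrete time.** The residual RNN with $T$ steps is the Euler scheme for (2). The proof of Proposition 1 of Fermanian et al. (2021), read in the supremum norm, bounds its error by $C/T$ uniformly over $\Theta(M)$. Theorem 1 thus embeds discrete networks up to an $O(1/T)$ term, as in their work, without condition (1).

**Limitations.** Our kernel is obtained by compactness. We do not give an efficient way to evaluate it, and the resulting radius is very large. In a fixed dimension, the range $1/20\le\tau(\sigma)\log(d+1)\le40$ remains open. The lower bounds concern a specially constructed input distribution and networks of unbounded width.

**Conclusion.** Whether RNN are kernel methods is decided by the growth of the derivatives of the activation, at the scale $\exp(k\log^2k)$. Informally, both proofs find that a network can read about $k$ independent coordinates of its input at amplitude $\exp(-\Theta(\log^2k/\log(d+1)))$. A kernel exists when the $k$th derivative of $\sigma$ is too small to compensate for the product of $k$ such amplitudes.

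## A Mathematical details

### A.1 Classical tools

We use four standard facts.

- **Cutoffs.** For a compact interval inside an open interval, there is a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on the first and compactly supported in the second, with $\|\chi^{(p)}\|_\infty\le C^{p+1}(p!)^2$.
- **Kolmogorov's inequality.** For smooth compactly supported $f$, $\|f^{(p)}\|_\infty\le\frac\pi2\|f\|_\infty^{1/2}\|f^{(2p)}\|_\infty^{1/2}$ (DeVore and Lorentz, 1993).
- **Membership in an RKHS.** A function $g$ lies in the RKHS of $K$ with norm at most $B$ if and only if $B^2K(X,Y)-g(X)g(Y)$ is positive semidefinite (Paulsen and Raghupathi, 2016, Theorem 3.11).
- **Contraction.** Composing a class with an $\ell$-Lipschitz function vanishing at $0$ multiplies its Rademacher complexity, defined with absolute values, by at most $2\ell$ (Ledoux and Talagrand, 1991, Theorem 4.12).

### A.2 From finite differences to derivatives

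**Lemma 1.** *Let $f$ be continuous on $\mathbb R$, let $R,\vartheta>0$, and put $h_k=\exp(-\vartheta\log^2k)$. Assume that $|\Delta_h^kf(y)|\le32^{-k}$ for all $k\ge k_0$, $0<h\le h_k$ and $|y|\le R+1$. Then $f$ is smooth on $(-R,R)$, and*
$$\sup_{(-R,R)}|f^{(p)}|\le\exp\big((\vartheta+o(1))\,p\log^2p\big).$$

*Proof.* Let $\chi$ be a cutoff for $[-R,R]\subset(-R-1,R+1)$. Let $\varphi$ be a cutoff supported in $(0,1)$, normalized to have integral $1$. Consider the Steklov means
$$f_k(y)=\sum_{j=1}^k(-1)^{j+1}\binom kj\int f(y+jh_ku)\varphi(u)\,du=f(y)-(-1)^k\int\Delta^k_{h_ku}f(y)\,\varphi(u)\,du.$$
On the support of $\chi$, the second expression gives $|f-f_k|\le32^{-k}$. Since $kh_k$ is bounded, the first gives $|f_k^{(p)}|\le C2^kh_k^{-p}\|\varphi^{(p)}\|_\infty$.

For $p\ge2$, the function $v_k=\chi(f_{k+1}-f_k)$ therefore satisfies
$$\|v_k\|_\infty\le2\cdot32^{-k},\qquad\|v_k^{(2p)}\|_\infty\le2^kh_{k+1}^{-2p}p^{O(p)}.$$
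Kolmogorov's inequality yields $\|v_k^{(p)}\|_\infty\le4^{-k}h_{k+1}^{-p}p^{O(p)}$. Hence $\chi f=\chi f_{k_0}+\sum_{k\ge k_0}v_k$ is smooth, and
$$\|(\chi f)^{(p)}\|_\infty\le p^{O(p)}\sup_{k\ge0}2^{-k}\exp\big(\vartheta p\log^2(k+1)\big).$$
For large $p$, the terms with $k\ge p\log^3p$ are at most $1$. For the other terms, $\log(k+1)\le(1+o(1))\log p$. ∎

### A.3 Gates

Define vectors $a_0,\dots,a_m\in\mathbb R^d$ as follows. If $d\ge3$, they are the canonical basis. If $d\le2$, then $m=2$ and $a_j$ is $(j+1)/3$ times the first basis vector. Put
$$G_{b,v}(z,x)=\sigma(b+z+v^\top x)-\sigma(b+z-v^\top x).$$
For $|b|\le M$ and $v\in\{a_0,\dots,a_m\}$, we call $G_{b,v}(0,x)$ a *root gate*, and $G_{b,v}(z,x)-G_{b,v}(0,x)$ an *edge gate*. All gates are odd in $x$, and edge gates vanish at $z=0$. A *mixture* is a linear combination of at most $m+2$ gates whose coefficients have $\ell_1$ norm at most $1$.

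**Lemma 2.** *Assume that $\sigma$ is not a polynomial on $(-M,M)$. There is $c\in(0,1)$ such that, for all $z,\zeta\in(0,c]$ and $1\le i\le m$, some mixture $\rho$ of root gates and some mixture $\pi$ of edge gates satisfy*
$$\rho(\zeta a_j)=c\zeta^5\mathbf 1_{j=0},\qquad\pi(z,\zeta a_j)=cz\zeta^5\mathbf 1_{j=i},\qquad0\le j\le m.$$

*Proof.* For $\chi\in C_c^\infty(-M,M)$, the function $f(y)=\int\sigma(b+y)\chi(b)\,db$ is smooth. Each linear form $\chi\mapsto f^{(l)}(0)$ is nonzero, because $\sigma$ is not a polynomial on $(-M,M)$. A real vector space is not a finite union of hyperplanes, so we can fix $\chi$ with $\int|\chi|=1$ and $f^{(l)}(0)\ne0$ for $1\le l\le6$.

Integrating an edge gate against $\chi(b)\,db$ gives $z\varphi_z(v^\top x)$, where
$$\varphi_z(y)=\int_0^1\big(f'(uz+y)-f'(uz-y)\big)du=\alpha_1y+\alpha_3y^3+\alpha_5y^5+O(|y|^7).$$
This expansion is uniform for small $z$, and $\alpha_l\to2f^{(l+1)}(0)/l!\ne0$ as $z\to0$.

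Consider the matrix $J=(\varphi_z(\zeta a_\nu^\top a_j))_{0\le\nu,j\le m}$. If $d\ge3$, it is $\varphi_z(\zeta)$ times the identity. If $d\le2$, then
$$J=Q\operatorname{diag}(\alpha_1\zeta,\alpha_3\zeta^3,\alpha_5\zeta^5)Q^\top+O(\zeta^7),$$
where $Q$ is the invertible matrix with rows $(t,t^3,t^5)$ for $t=\frac13,\frac23,1$. In both cases, for small $z$ and $\zeta$, the least singular value of $J$ is at least a positive constant times $\zeta^5$. For small $c$, the vector $(cz\zeta^5\mathbf 1_{j=i})_j$ is thus a combination of the rows of $zJ$ with coefficients of $\ell_1$ norm at most $1$.

Now evaluate each edge gate, and its negative, at the $m+1$ points $(z,\zeta a_j)$. This gives a compact symmetric subset of $\mathbb R^{m+1}$. Its convex hull contains the rows of $zJ$, and hence the required vector. By Carathéodory's theorem, $m+2$ gates suffice.

For $\rho$, repeat the argument with $f(y)-f(-y)$ in place of $\varphi_z(y)$, and without the factor $z$. A smaller $c$ works for both statements. ∎

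## B Proofs

### B.1 Proof of Proposition 1

For $|\lambda|\ge1$, let $k(\lambda)=\lfloor\exp(3\sqrt{\log D\log|\lambda|})\rfloor$. Then $\log^2k(\lambda)/(18\log D)\le\frac12\log|\lambda|$. Integrating by parts $k(\lambda)$ times and using (3), we get
$$|\widehat\sigma(\lambda)|\le C|\lambda|^{-k(\lambda)/2}.$$

On the other hand, $\log N_r=O(r^2D^{2r})$ and $r(\lambda)\le1+\sqrt{2\log|\lambda|/\log D}$. Since $2\sqrt2<3$, it follows that $\log\Omega(\lambda)\le k(\lambda)$ for large $|\lambda|$. For such $\lambda$,
$$|\widehat\sigma(\lambda)|\,\Omega(\lambda)\le|\lambda|^{-k(\lambda)/3}.$$
In particular $I_0<\infty$. If $|\lambda|\ge\lambda_p:=\exp(C\log^2(p+2))$, with $C$ large, then $k(\lambda)\ge3(p+2)$. Splitting the integral at $|\lambda|=\lambda_p$ gives $I_p\le\lambda_p^pI_0+4$. ∎

### B.2 Proof of Proposition 2

All norms are taken on $\mathcal C$, and no constant depends on $\mathcal C$ or $t$. Let $u\le t$.

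**Derivatives of the activation.** Fourier inversion gives $\|\sigma^{(p)}(A_u)\|\le I_p$. Moreover,
$$e^{i\lambda A_u}-e^{i\lambda A_u^Y}=i\lambda(A_u-A_u^Y)\int_0^1e^{iv\lambda A_u}e^{i(1-v)\lambda A_u^Y}dv.$$
The last factor depends only on $\theta$ and has norm $1$, while $\|e^{iv\lambda A_u}\|\le2\Omega(\lambda)$. Therefore
$$\|\sigma^{(p)}(A_u)-\sigma^{(p)}(A_u^Y)\|\le I_{p+1}\|A_u-A_u^Y\|.$$

**Iterated vector fields.** Let $|w|=k$. Then $F^w(a)$ is a sum of at most $(k-1)!$ terms. Each term is built by coordinatewise and matrix products from:

- $k$ factors, each equal to $(1+L)U$ or to a column of $(1+L)V$;
- at most $k$ factors $\sigma^{(p_l)}(a)$, with $\sum_lp_l\le k-1$.

This follows by induction on $k$, since differentiating in the direction $F^j$ replaces one factor $\sigma^{(p)}(a)$ by $\sigma^{(p+1)}(a)F^j(a)$.

We bound each term by submultiplicativity. To compare its values at $A_u$ and $A_u^Y$, we replace one factor at a time. In both cases, the product of the $I_p$ that appears has $\sum(p+1)\le2k$ and all $p\le k$. Proposition 1 therefore gives
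$$\|F^w(A_u)\|\le B_k,\qquad\|F^w(A_u)-F^w(A_u^Y)\|\le B_k\|A_u-A_u^Y\|,\tag{7}$$
where $B_k=\exp(Ck\log^2(k+2))$.

**The Euler scheme.** Put $h=D^{-r}$ and $\delta_l=\|A_{t_l}-A_{t_l}^Y\|$, so that $\delta_0=0$. Apply (5) on $[t_l,t_{l+1}]$, which has length at most $h$, and subtract the same identity at $Y$. In the first sum, write
$$F^w(A)S^w-F^w(A^Y)(S^w)^Y=\big(F^w(A)-F^w(A^Y)\big)S^w+F^w(A^Y)\big(S^w-(S^w)^Y\big).$$
Signature coefficients and the derivatives $\dot Z^j_u$ are scalar functions of $X$, so their norms are their suprema. By (7) and Definition 2,
$$\delta_{l+1}\le\Big(1+\sum_{k=1}^rB_k(Dh)^k\Big)\delta_l+D^{-r^2}\sum_{k=1}^rD^kB_k+2B_{r+1}(Dh)^{r+1}.$$

For large $r$, we have $DB_k^{1/k}\le h^{-1/3}$ for all $k\le r$, whence $\sum_{k=2}^rB_k(Dh)^k\le h$. Also $(Dh)^{r+1}=D^{1-r^2}$. Thus
$$\delta_{l+1}\le(1+Ch)\delta_l+D^{-r^2}e^{O(r\log^2r)}.$$
After $1/h=D^r$ steps, we obtain $\|A_t-A_t^Y\|\le D^{-r^2}e^{O(r\log^2r)}$. This is at most $D^{-r^2/2}$ for $r$ large enough. ∎

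### B.3 Proof of Proposition 3

As $X$ ranges over $\mathscr X$, the functions $(s,t)\mapsto(S^w_{s,t})_{1\le|w|\le r_0}$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, $\mathscr X$ has a partition into finitely many sets, say $N$, each of which is an $(r_0,t)$-cell for every $t$. By subadditivity over partitions, it suffices to prove, for a finite subset $\mathcal C$ of one of them, that
$$Q(t):=\sup_{\lambda\in\mathbb R}\frac{\|e^{i\lambda A_t}\|_{\mathcal C}}{\Omega(\lambda)}\le1\qquad\text{for all }t.$$
We have $Q(0)\le1$ because $A_0=b$. The function $Q$ is continuous, since $\|e^{i\lambda A_t}-e^{i\lambda A_s}\|_{\mathcal C}\le C|\mathcal C|\,|\lambda|\,|t-s|$ and $\Omega(\lambda)\ge|\lambda|$.

Suppose that $Q\le2$ on $[0,t]$. Fix $\lambda$, and let $r=\max(r_0,r(\lambda))$. Then $\mathcal C$ splits into at most $N_{r(\lambda)}$ sets that are $(r,t)$-cells. Indeed, if $r=r_0$, it is already one.

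Proposition 2 applies on each such cell $\mathcal C'$. For $Y\in\mathcal C'$, the exponential series gives
$$\|e^{i\lambda A_t}\|_{\mathcal C'}\le\|e^{i\lambda A_t^Y}\|_{\mathcal C'}\exp\big(|\lambda|\,\|A_t-A_t^Y\|_{\mathcal C'}\big)\le\exp\big(|\lambda|D^{-r^2/2}\big)\le3.$$
Summing over the cells yields $\|e^{i\lambda A_t}\|_{\mathcal C}\le\Omega(\lambda)$.

We have shown that $Q\le2$ on $[0,t]$ implies $Q(t)\le1$. By continuity, $Q$ never reaches $2$, and so $Q\le1$ on $[0,1]$. ∎

### B.4 Proof of Theorem 1

Fix $M$. Propositions 1 and 3 give $\|\sigma(A_t)\|_{\mathcal C}\le NI_0$ for every finite $\mathcal C$. By (4),
$$\|H_1\|_{\mathcal C}<B:=(1+L)NI_0+1.$$
Since $\|\psi\|_1\le1$, there are functions $\phi_l$ on $\mathcal C$, with $c_l=\max|\phi_l|>0$ and $\sum_lc_l\le B$, such that each $g\in\mathscr G(M)$ is on $\mathcal C$ a combination of the $\phi_l$ with coefficients of modulus at most $1$. Define
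$$K_{\mathcal C}(X,Y)=\frac1B\sum_l\frac{\phi_l(X)\phi_l(Y)}{c_l}$$
on $\mathcal C\times\mathcal C$, and $K_{\mathcal C}=0$ elsewhere. Then $|K_{\mathcal C}|\le1$. For $\alpha\in\mathbb R^{\mathcal C}$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_X\alpha_Xg(X)\Big)^2\le\Big(\sum_l\Big|\sum_X\alpha_X\phi_l(X)\Big|\Big)^2\le B^2\sum_{X,Y}\alpha_X\alpha_YK_{\mathcal C}(X,Y).$$

Order the finite sets by inclusion. By Tychonoff's theorem, the net $(K_{\mathcal C})$ has a cluster point $K_M$ in $[-1,1]^{\mathscr X\times\mathscr X}$. It is symmetric and satisfies the inequality between the outer terms above, for every finitely supported $\alpha$ and every $g\in\mathscr G(M)$. Thus $K_M$ is a kernel, and $\mathscr G(M)$ lies in the ball of radius $B$ of its RKHS.

Finally, take $K=\sum_{M\ge1}2^{-M}K_M$, the sum being over integers. Since $K-2^{-M}K_M$ is positive semidefinite, every $\mathscr G(M)$ is bounded in the RKHS of $K$. ∎

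### B.5 Proof of Proposition 4

**(a)** Assume that $K(X,X)\le1$ and $\|g\|_{\mathscr H}\le B$ on $\mathscr G$. Replacing $\mathscr H$ by the closed span of $\mathscr G$ preserves these bounds. Its elements are then uniform limits of continuous functions. So $K$ is separately continuous on a separable metric space. It follows that $K$ is measurable and $\mathscr H$ is separable.

Set $f_0=0$ and $f_i=f_{i-1}+(g-f_{i-1})(X^{(i)})\,K(X^{(i)},\cdot)$. Then
$$\|g-f_i\|^2_{\mathscr H}\le\|g-f_{i-1}\|^2_{\mathscr H}-(g-f_{i-1})(X^{(i)})^2.$$
Summing and taking expectations gives $\sum_{i<n}\mathbb E\|g-f_i\|^2_{L^2(\mu)}\le B^2$. Hence $\mathscr E_n\le B^2/n$.

The squared singular values of the map $\mathscr H\to L^2(\mu)$ sum to $\int K(X,X)\,d\mu\le1$. Every $g\in\mathscr G$ is therefore within $B/\sqrt n$ of the span of the first $n$ left singular vectors. Querying these vectors gives $\mathscr Q_n\le(B^2+1)/n$.

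**(b)** Let $\varrho(t)$ be the Rademacher complexity of the set of all coordinates of $H_t$, as $\theta$ ranges over $\Theta(M)$. The set of coordinates of $X_t$ has complexity at most $L/\sqrt n$. By (2), contraction and the bound on the rows of $W$,
$$\varrho(t)\le\int_0^t\Big(\frac{|\sigma(0)|}{\sqrt n}+2\operatorname{Lip}(\sigma)M\Big(\varrho(s)+\frac{L+1}{\sqrt n}\Big)\Big)ds.$$
Grönwall's inequality gives $\varrho(1)\le C/\sqrt n$. This suffices, since $\|\psi\|_1\le1$. ∎

### B.6 Proof of Proposition 5

We may assume that $\kappa\le1$. Equation (2) also makes sense for step functions, and we first work with those.

**The inputs.** A *program* is a string of symbols $j^+$ and $j^-$, with $0\le j\le m$. Its inverse is obtained by reversing the string and changing all signs. The words $u$ over $\{1,\dots,m\}$ of length at most $r$ form a tree whose set of leaves is $\mathscr L_r$. Define
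$$\gamma_\varnothing=0^+,\qquad\gamma_{uj}=\gamma_u\,j^+\,\gamma_u^{-1}.$$
Let $\Gamma_\xi$ be the concatenation, in lexicographic order, of the $\gamma_u$ over the leaves with $\xi_u=1$. Since $\gamma_u$ has $2^{|u|+1}-1$ symbols, the program $\Gamma_\xi\,1^+\,\Gamma_\xi^{-1}$ has at most $P$ symbols.

Put $\eta=L/(2P)$. The step function $x^\xi$ runs this program. For each symbol $j^\pm$ in turn, it equals $\pm\eta a_j$ for a time $1/P$, where $a_j$ is defined in Appendix A.3. It is zero before time $0$ and after the last symbol. Its total variation on $\mathbb R$ is at most $2\eta P=L$. With $\delta=e^{-m^r}$, set
$$X^\xi_t=\frac1\delta\int_{t-\delta}^tx^\xi_s\,ds.$$
Then $X^\xi\in\mathscr X$ and $\int_0^1\|X^\xi_t-x_t^\xi\|\,dt\le L\delta$. Grönwall's inequality gives
$$|g(X^\xi)-g(x^\xi)|\le Ce^{-m^r}\qquad\text{for all }g\in\mathscr G(M).\tag{8}$$

**The registers.** With $c$ from Lemma 2, let
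$$\varepsilon=\frac{\kappa}{85m^{r+1}},\qquad\zeta=\varepsilon\eta,\qquad z_l=\frac1\varepsilon\Big(\frac{c\varepsilon\zeta^5}{P}\Big)^{l+1}.$$
As $P\le4m^{2r}$, we have $P/(c\varepsilon\zeta^5)=O(m^{18r})$. For large $r$, it follows that
$$m^{-19r^2}\le\varepsilon z_r\le\dots\le\varepsilon z_0\le\zeta\le c.\tag{9}$$
Lemma 2 provides mixtures $\rho$ and $\pi_{l,i}$, for $0\le l<r$ and $1\le i\le m$, such that
$$\rho(\zeta a_j)=Pz_0\mathbf 1_{j=0},\qquad\pi_{l,i}(\varepsilon z_l,\zeta a_j)=Pz_{l+1}\mathbf 1_{j=i}.\tag{10}$$
Attach to each node $u$ a register $R_u$, initially zero, which evolves under the input $x$ by
$$\dot R_\varnothing=\rho(\varepsilon x_t),\qquad\dot R_{ui}=\pi_{|u|,i}(\varepsilon R_u,\varepsilon x_t).$$
This system has two properties.

- *Reversibility.* The registers of depth at most $l$ satisfy a closed Lipschitz system that is odd in $x$. If $\gamma^{-1}$ starts from the state in which $\gamma$ left them, they retrace their trajectory backward. Any quantity whose rate is a function of these registers and of $x$, odd in $x$, then receives opposite increments during $\gamma$ and $\gamma^{-1}$.
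- *Freezing.* If the registers of depth less than $l$ vanish at the start of a symbol $j^+$ with $j\ge1$, then those of depth at most $l$ are constant during that symbol. Indeed, the root has rate zero by (10), and so does every register whose parent is zero.

*Claim.* Let $|u|=l$, and suppose that the registers of depth less than $l$ vanish. After $\gamma_u$, they vanish again, $R_u$ has increased by $z_l$, and the other registers of depth $l$ are unchanged.

For $l=0$, this is (10). Assume the claim for $u$, and run $\gamma_{uj}$ from a state that vanishes at depths at most $l$. After $\gamma_u$, the only nonzero register at these depths is $R_u=z_l$. During $j^+$, these depths are frozen. By (10), the only change at depth $l+1$ is then that $R_{uj}$ gains $z_{l+1}$. By reversibility, $\gamma_u^{-1}$ returns the depths at most $l$ to zero, and it cancels the increments that $\gamma_u$ produced at depth $l+1$. This proves the claim.

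Consequently, after $\Gamma_\xi$ all internal registers vanish, and $R_u=z_r\xi_u$ at each leaf.

**The output.** Let $\alpha\in\{-1,0,1\}^{\mathscr L_r}$ and $y'\in\mathbb R$, and put $v=ha_1/(2\eta\|a_1\|^2)$. Define an output $O$, initially zero, by
$$\dot O=\tfrac12\,G_{y'+h/2,\,v}\Big(\frac h{z_r}\sum_{u\in\mathscr L_r}\alpha_uR_u,\ x_t\Big).$$
All registers are frozen during the middle symbol $1^+$. By reversibility, the contributions of $\Gamma_\xi$ and $\Gamma_\xi^{-1}$ to $O$ cancel. The rate is zero once $x=0$. Since $\eta v^\top a_1=h/2$, the final output is exactly
$$\frac1{2P}\,\Delta_h\sigma\big(y'+h\,\alpha^\top\xi\big).\tag{11}$$

**Size of the weights.** Introduce one neuron for each occurrence of $\sigma$ in these equations. This gives a network of the form (2). Each register is a combination of at most $4(m+2)$ neurons, with coefficients of $\ell_1$ norm at most $4$. The row of $W$ of each such neuron thus has $\ell_1$ norm at most $5\varepsilon$. There are at most $2m^r$ registers.

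By (9), $h/z_r\le\varepsilon$ and $\|v\|_1\le h/\eta\le\varepsilon$. So the two output neurons have rows of norm at most $(4m^r+1)\varepsilon$. Altogether,
$$\sum_{i,j}|W_{ij}|\le40(m+2)m^r\varepsilon+2(4m^r+1)\varepsilon\le\kappa,\qquad\|\psi\|_1=1.$$
The network belongs to $\mathscr G(M,\kappa)$ whenever $|y'+h/2|\le M$.

**Parities.** Let $|E|=k$ and $\omega\in\{0,1\}^E$, and write $|\omega|=\sum_u\omega_u$. Choose $y'=y+h|\omega|$, with $\alpha_u=1-2\omega_u$ on $E$ and $\alpha_u=0$ elsewhere. The bias is admissible, because $(k+1)h\le1$. By (11), the resulting function $g_\omega\in\mathscr G(M,\kappa)$ satisfies
$$g_\omega(x^\xi)=\frac1{2P}\,\Delta_h\sigma\Big(y+h\sum_{u\in E}|\xi_u-\omega_u|\Big).$$
The change of variables $\omega'_u=|\xi_u-\omega_u|$ gives
$$2^{-k}\sum_\omega(-1)^{|\omega|}g_\omega(x^\xi)=\operatorname{par}_E(\xi)\,\frac{(-1)^k\Delta_h^{k+1}\sigma(y)}{2^{k+1}P}.$$
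The class $\mathscr G(M,\kappa)$ is symmetric, so this combination and its negative lie in its convex hull. Choose the appropriate sign and apply (8). ∎

### B.7 Proof of Proposition 6

Composition with $\xi\mapsto X^\xi$ embeds $L^2(\mu_r)$ isometrically in $L^2$ of the uniform cube. There, the $N'=\binom{m^r}k$ parities of order $k$ are orthonormal.

**Kernels.** Fix a kernel, and let $\mathscr V$ be the span of its sections at $n$ inputs drawn from $\mu_*$, viewed as functions on the cube. The squared norms of the projections of the parities on $\mathscr V$ sum to at most $n\le N'/2$. Taking expectations, we find $E$ such that $\mathbb E\operatorname{dist}(\operatorname{par}_E,\mathscr V)^2\ge1/2$.

The map $f\mapsto(\mathbb E\operatorname{dist}(f,\mathscr V)^2)^{1/2}$ is a seminorm bounded by the supremum norm. By convexity and Proposition 5,
$$\frac\Lambda{\sqrt2}\le\sup_{g\in\mathscr G(M,\kappa)}\big(\mathbb E\operatorname{dist}(g,\mathscr V)^2\big)^{1/2}+Ce^{-m^r}.$$
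Since $\mu_r\le2^r\mu_*$, taking the infimum over kernels gives
$$\Lambda\le\sqrt{2^{r+1}\mathscr E_n(\mathscr G(M,\kappa),\mu_*)}+Ce^{-m^r}.$$

**Queries.** Running networks in parallel shows that $\mathscr G(M)$ is convex, so it contains $\pm g_E$. Also $\Lambda\le\operatorname{Lip}(\sigma)h\le1$ for large $r$.

Run any algorithm under $\mu_r$ with all answers equal to zero, and let $\varphi_1,\dots,\varphi_n$ be its queries. By Bessel's inequality and averaging, some $E$ satisfies
$$\sum_{i\le n}\langle\varphi_i,\operatorname{par}_E\rangle^2\le\frac n{N'}\le\frac1{4n^2}.$$
As $n\le2^{m^r/3}$, for large $r$ we obtain $|\langle\varphi_i,g_E\rangle|\le1/(2n)+Ce^{-m^r}\le1/n$. The zero answers are therefore valid for both $g_E$ and $-g_E$. The output is at distance at least $\|g_E\|_{L^2(\mu_r)}$ from one of them. Hence $\Lambda\le\sqrt{\mathscr Q_n(\mathscr G(M))}+Ce^{-m^r}$. ∎

### B.8 Proof of Theorem 2

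Let $\vartheta=40/\log(d+1)$, so that $20/\log m\le\vartheta<\tau(\sigma)$. There is $R>0$ such that either $\sigma$ is not smooth on $(-R,R)$, or the limit superior in the definition of $\tau(\sigma)$ exceeds $\vartheta$ on $[-R,R]$. Take $M=R+2$. Then $\sigma$ is not a polynomial on $(-M,M)$.

Suppose that $\mathscr R_n=O(n^{-a})$ for some $L,\kappa,a>0$. For large $k$, let $r$ be the least integer with $m^r\ge k\log k$, and let $n$ be the largest integer with $4n^3\le\binom{m^r}k$. Then
$$\binom{m^r}k\ge(\log k)^k,\qquad e^{-m^r}\le k^{-k},\qquad2^rP=k^{O(1)}.$$
Thus $\mathscr R_n$ and $e^{-m^r}$ decay faster than any exponential in $k$. For large $k$, Proposition 6 gives
$$|\Delta_h^{k+1}\sigma(y)|\le32^{-(k+1)}\qquad\text{for }|y|\le R+1,\quad0<h\le m^{-19r^2}.$$
Moreover, for large $k$,
$$19r^2\log m=(19+o(1))\frac{\log^2k}{\log m}\le\vartheta\log^2(k+1).$$
So $\sigma$ satisfies the hypothesis of Lemma 1, whose conclusion contradicts the choice of $R$.

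The last assertion of the theorem follows from Proposition 4(a). ∎
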